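# STOCHASTIC SHORTEST PATH GAMES WITHOUT THE INFINITE-COST ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted zero-sum games with finitely many states, compact control sets, and a terminal state. The theorem of Patek and Bertsekas on these games, and its extension by Yu, require every nonterminating pair of stationary policies to have infinite cost. We remove this requirement. We establish (i) a necessary and sufficient condition for their conclusions to hold whatever fee is charged at termination, and (ii) a weaker condition which is necessary and sufficient for a solution of Bellman's equation to stay unique under small changes of cost. The weaker condition yields a value, stationary ε-optimal policies, geometric convergence of value and policy iteration, and superlinear convergence of a safeguarded policy iteration. We then show that it almost always holds. If a constant is added to the stage costs of an arbitrary game, then outside a closed null set of constants, either the condition holds or the finite-horizon values are unbounded. Every compact null set occurs as the exceptional set of some game.

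**Key words.** stochastic games, stochastic shortest paths, dynamic programming, policy iteration, generic properties

**AMS subject classifications.** 91A15, 90C39, 47H09

**1. Introduction.** This paper determines how far the basic theory of stochastic shortest path games extends. In such a game, two players steer a finite-state system by simultaneous choices until it reaches a terminal state. The minimizer pays the maximizer the undiscounted sum of the stage costs, which may have either sign.

Shapley [13] treated the case where termination is inevitable. Patek and Bertsekas [10], building on the one-player theory of [4], allowed play to continue forever. Their *Assumption SSP* is that the minimizer has a stationary policy which forces termination, and that every nonterminating pair of policies costs $+\infty$ from some state. They prove that Bellman's equation has a unique solution, that the stationary policies attaining it form an equilibrium, and that value and policy iteration converge. They obtain a rate for value iteration only when termination is inevitable.

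The closest work to ours is that of Yu [17]. She reaches the same conclusions, without a rate, under the following symmetric hypothesis, which we call *Assumption Y*.

1. Each player has a stationary policy which avoids an infinite loss against every stationary reply.
2. Every nonterminating stationary pair costs $+\infty$ or $-\infty$ from some state.

Both assumptions forbid cycles of zero cost, even ones that neither player would choose. When actions can be mixed, a positive loop and a negative loop can be combined into a free one. The assumptions can therefore fail in a way that no small change of costs repairs. For finite action sets, Thuijsman and Vrieze [14] allow such cycles and characterize the existence of stationary optimal policies by functional equations. In their setting Bellman's equation may have many solutions and value iteration may fail.

A second line of work treats the Bellman operator as a nonexpansive map. Akian, Gaubert, and Nussbaum [2] infer uniqueness and geometric convergence from the semidifferential at a fixed point, and Lins [9] gives a test for uniqueness. Generic uniqueness under additive perturbations is proved in [1] for finite average-cost games of perfect information, and by Hochart [7] for ergodic games and related nonexpansive maps. These results concern fixed points, rather than termination or equilibrium under the total cost.

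In this paper we require termination only of pairs that are tight in Bellman's equation. Termination of best replies to the optimizing policies turns out to be exactly what the theorem of [10] needs (Proposition 4.5). Termination of the optimizing policies against each other is exactly what robust uniqueness needs (Proposition 4.3). The latter condition also gives convergence rates, which apply in particular to all the games of [10] and [17].

Our principal result, Proposition 4.7, assumes nothing about termination or the signs of cycles. It shows that, wherever Bellman's equation is solvable, the latter condition holds outside a closed null set of values of one scalar parameter. For turn-based games this recovers all the conclusions of [10]. With simultaneous moves, optimal stationary policies must be replaced by ε-optimal ones, and we show that this is unavoidable.

Section 2 formulates the game and our conditions. Section 3 compares them with Assumptions SSP and Y. Section 4 contains the main results, and Section 5 gives examples showing that they are sharp. The Appendix proves the standard facts about monotone maps that we use.

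**2. Mathematical Formulation.** The nonterminal states are $S=\{1,\dots,n\}$. The terminal state is absorbing and free of cost, and we omit it from vectors and matrices. At state $i$ the players choose $u\in U(i)$ and $v\in V(i)$. The minimizer pays $c_i(u,v)\in R$, and the system moves to $j\in S$ with probability $p_{ij}(u,v)$. With the remaining probability it terminates.

Let $M=\prod_iU(i)$ and $N=\prod_iV(i)$ be the sets of stationary policies. A pair $(\mu,\nu)$ determines a cost vector $c(\mu,\nu)$ and a substochastic matrix $P(\mu,\nu)$. With extrema taken componentwise, define
$$T_{\mu\nu}(x)=c(\mu,\nu)+P(\mu,\nu)x,$$
$$T_\mu=\sup_\nu T_{\mu\nu},\qquad T=\inf_\mu T_\mu,\qquad \tilde T_\nu=\inf_\mu T_{\mu\nu},\qquad \tilde T=\sup_\nu\tilde T_\nu .$$
*Bellman's equation* is $x=T(x)$. Unless stated otherwise, we make the regularity assumption of [10] and [17].

**Assumption R.**

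1. *Each $U(i)$ and $V(i)$ is a nonempty compact metric space.*
2. *Each $p_{ij}$ is continuous. Each $c_i$ is lower semicontinuous in $u$ and upper semicontinuous in $v$.*
3. *$T=\tilde T$.*

By parts 1 and 2, all the extrema above are attained. Assumption R holds for *Shapley games*, by which we mean games whose control sets are simplices of mixed actions and whose data are bilinear.

We write $\mathbf 1$ for the vector of ones, and $x\ll y$ if $x_i<y_i$ for all $i$. The sup-norm is $\|\cdot\|$, and $\|x\|_w=\max_i|x_i|/w_i$ for $w\gg0$. Each of the five operators is *subtopical*: it is monotone and satisfies $F(x+r\mathbf 1)\le F(x)+r\mathbf 1$ for $r\ge0$. Subtopical maps are nonexpansive in the sup-norm.

A general policy selects a control as a function of the history. Let $h^t(\pi_M,\pi_N;z)$ be the vector of expected costs over $t$ stages, including a final charge $z_j$ if the system is then in state $j\in S$. Set
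$$x(\pi_M,\pi_N;z)=\liminf_{t\to\infty}h^t(\pi_M,\pi_N;z).$$
The criterion of [10] is the case $z=0$. Backward induction gives
$$h^t(\mu,\pi_N;z)\le T_\mu^t(z),\qquad h^t(\pi_M,\nu;z)\ge\tilde T_\nu^t(z).\tag{2.1}$$
We say that $\mu$ *guarantees* $y$ if $\limsup_tT^t_\mu(z)\le y$ for all $z$. Likewise, $\nu$ guarantees $y$ if $\liminf_t\tilde T^t_\nu(z)\ge y$ for all $z$. By (2.1), such a guarantee holds uniformly over the opponent's policies, whether total cost is defined by the lower or the upper limit.

A *termination fee* $K\in R$ is paid once, on reaching the terminal state. It translates the solutions of Bellman's equation by $K\mathbf 1$ and leaves the optimizing controls unchanged. The total cost with fee $K$ is
$$K\mathbf 1+x(\pi_M,\pi_N;-K\mathbf 1).\tag{2.2}$$
Assumptions SSP and Y are unaffected by fees, so the theorems of [10] and [17] hold for all fees at once.

A pair $(\mu,\nu)$ is *terminating* if $P(\mu,\nu)^t\to0$, and *prolonging* otherwise. It is prolonging exactly when some nonempty $D\subset S$ is *closed*, meaning that the chain cannot leave $D$. There is then a probability row vector $\xi$, supported on $D$, with $\xi P(\mu,\nu)=\xi$. A stationary policy of either player is *proper* if it terminates against every stationary policy of the other.

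We call $\nu$ a *best reply* to $\mu$ at $x$ if $T_{\mu\nu}(x)=T_\mu(x)$, and $\mu$ a best reply to $\nu$ if $T_{\mu\nu}(x)=\tilde T_\nu(x)$. A *saddle pair* at $x$ is a pair of mutual best replies. For $\eta\ge0$ let
$$M_\eta(x)=\{\mu\mid T_\mu(x)\le T(x)+\eta\mathbf 1\},\qquad N_\eta(x)=\{\nu\mid \tilde T_\nu(x)\ge\tilde T(x)-\eta\mathbf 1\},$$
and drop the subscript when $\eta=0$. These sets are products over the states. Whenever $T(x)=\tilde T(x)$, the saddle pairs at $x$ are the elements of $M(x)\times N(x)$.

We shall study three conditions.

**Condition U (Uniqueness).** *Bellman's equation has exactly one solution.*

**Condition EQ (Saddle pairs terminate).** *Bellman's equation has a solution at which every saddle pair is terminating.*

**Condition BR (Best replies terminate).** *Bellman's equation has a solution $x$ such that every policy in $M(x)$ or $N(x)$ terminates against each best reply to it at $x$.*

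The following lemma is used throughout. Its first part does not need part 3 of Assumption R.

LEMMA 2.1.

1. *If $(\mu,\nu)$ is a saddle pair at $x$ and $(\mu',\nu')$ is a saddle pair at $y$, then*
$$P(\mu',\nu)(y-x)\le T(y)-T(x)\le P(\mu,\nu')(y-x).\tag{2.3}$$
2. *If $\|y-x\|\le\eta/2$, then $M(y)\times N(y)\subset M_\eta(x)\times N_\eta(x)$. The latter set is compact, and for small $\eta$ it lies in any given neighborhood of $M(x)\times N(x)$.*

*Proof.* We have $T(y)=\tilde T_{\nu'}(y)\le T_{\mu\nu'}(y)$ and $T(x)=T_\mu(x)\ge T_{\mu\nu'}(x)$. Subtracting gives the upper bound in (2.3). Exchanging $x$ and $y$ gives the lower bound.

The inclusion in part 2 follows from nonexpansiveness. Since $T_\mu(x)$ is lower semicontinuous in $\mu$ and $\tilde T_\nu(x)$ is upper semicontinuous in $\nu$, the sets $M_\eta(x)\times N_\eta(x)$ are compact. They decrease to $M(x)\times N(x)$ as $\eta\downarrow0$, which gives the last claim. **Q.E.D.**

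**3. Connection to the Earlier Models.** Call a game *turn-based* if at each state one of the two control sets is a singleton.

LEMMA 3.1. *Each of Assumptions SSP and Y implies Condition BR, and BR implies EQ. In turn-based games, BR and EQ are equivalent.*

*Proof.* Under either assumption, Bellman's equation has a solution $x$, by [10, Proposition 4.5] and [17, Theorem 2.1]. A pair of the kind named in BR satisfies $T_{\mu\nu}(x)=x$. Hence $h^t(\mu,\nu;0)=x-P(\mu,\nu)^tx$ is bounded, and either assumption forces the pair to terminate.

Every saddle pair is of the kind named in BR, so BR implies EQ. In a turn-based game, a best reply to $\mu\in M(x)$ maximizes wherever the maximizer has a choice, so it belongs to $N(x)$. The same holds with the players exchanged. Thus BR concerns only saddle pairs. **Q.E.D.**

Proposition 4.3 will complete the chain
$$\text{SSP or Y}\ \Longrightarrow\ \text{BR}\ \Longrightarrow\ \text{EQ}\ \Longrightarrow\ \text{U}.$$
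Section 5 shows that none of these implications can be reversed.

**4. Main Results.** We first fix one player's policy (Section 4.1). We then determine what each condition yields for the game (Section 4.2) and accelerate policy iteration (Section 4.3). Finally, we show that Condition EQ almost always holds (Section 4.4).

**4.1. The Case Where One Policy is Fixed.** Call $\mu$ *stable* if $T_\mu(y)\ll y$ for some $y$, and $\nu$ stable if $\tilde T_\nu(y)\gg y$ for some $y$. Stability takes the place of properness in [10].

A proper $\mu$ is stable. Indeed, Lemma A.4 applied to $\{\mu\}\times N$ gives $w$ and $\gamma$ with $T_\mu(rw)\le T_\mu(0)+\gamma rw\ll rw$ for large $r$. This remark and the next lemma have mirror images for the maximizer.

Suppose $T_\mu(x)\le x$. A *tie* for $\mu$ at $x$ consists of a policy $\nu$ and a nonempty set $D$, closed under $(\mu,\nu)$, such that $T_{\mu\nu}(x)=x$ on $D$.

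LEMMA 4.1. *Suppose $T_\mu(x)\le x$.*

1. *The policy $\mu$ is stable if and only if it has no tie at $x$. In that case it guarantees $x$.*
2. *If $\mu$ is stable and $T_\mu(x)=x$, then for every $z$ we have $T_\mu^t(z)\to x$ and $x=\max_{\pi_N}x(\mu,\pi_N;z)$.*

*Proof.* Given a tie $(\nu,D)$, let $\xi$ be an invariant probability on $D$. The number $\xi(T_{\mu\nu}(y)-y)=\xi c(\mu,\nu)$ does not depend on $y$, and it vanishes for $y=x$. Hence $T_\mu(y)\ll y$ is impossible.

Now suppose there is no tie. The subtopical map $G(z)=\max\{x,T_\mu(z)\}$ fixes $x$. Suppose it has another fixed point $z$. Then $z\ge x$ and $r=\max_i(z_i-x_i)>0$. Let $D$ be the set where this maximum is attained, and let $\nu$ be a best reply to $\mu$ at $z$. For $i\in D$ we have $z_i=[T_{\mu\nu}(z)]_i$, so
$$r=[P(\mu,\nu)(z-x)]_i+[T_{\mu\nu}(x)-x]_i .$$
The first term is at most $r$ and the second is at most $0$. Both bounds are therefore attained, which makes $(\nu,D)$ a tie. This contradiction shows that $x$ is the only fixed point of $G$.

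By Lemma A.2, there are vectors $y$ arbitrarily close to $x$ with $T_\mu(y)\le G(y)\ll y$. Thus $\mu$ is stable, and by Lemma A.1 it guarantees $x$.

For part 2, note that a stable $\mu$ guarantees every fixed point of $T_\mu$. Any two fixed points therefore dominate each other, and Lemma A.2 gives convergence. A best reply $\nu$ at $x$ is terminating, because there is no tie. Hence $h^t(\mu,\nu;z)=x+P(\mu,\nu)^t(z-x)\to x$. By (2.1), no policy of the maximizer obtains more. **Q.E.D.**

In the situation of part 2 we write $x=x(\mu)$ and call it the *cost of $\mu$*.

**4.2. Results for the Game.** *Policy iteration* starts from a stable $\mu^0$ and selects $\mu^{k+1}\in M(x(\mu^k))$, keeping the control $\mu^k(i)$ wherever it attains the minimum. This customary rule serves only to preserve stability. Under Assumption SSP or Y it can be dropped, by [10, Lemma 4.3], or by [17, Lemmas 2.1 and 2.3] together with Lemma A.2.

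Part 1 of the next proposition is known (see [17]). Part 2 uses strict inequalities in the manner of Everett [5].

PROPOSITION 4.2. *Let Condition U hold, with solution $x^*$.*

1. *$T^t(z)\to x^*$ for every $z$.*
2. *For every $\epsilon>0$, the minimizer has a stable policy guaranteeing $x^*+\epsilon\mathbf 1$, and the maximizer has one guaranteeing $x^*-\epsilon\mathbf 1$. In particular, the game has value $x^*$.*
3. *Policy iteration is well defined, its policies are stable, and*
$$x^*\le x(\mu^{k+1})\le T(x(\mu^k))\le x(\mu^k).\tag{4.1}$$
*Hence $x^*\le x(\mu^k)\le T^k(x(\mu^0))\to x^*$.*

*Proof.* Lemma A.2 gives part 1. It also gives $y^+$ and $y^-$ within $\epsilon$ of $x^*$, with $T(y^+)\ll y^+$ and $T(y^-)\gg y^-$. Any $\mu\in M(y^+)$ is stable and guarantees $y^+$, by Lemma A.1. Likewise, any $\nu\in N(y^-)$ is stable and guarantees $y^-$. This proves part 2.

If $T_\mu(y)\ll y$, then $T_\mu^t(y)$ decreases and dominates $T^t(y)$. It therefore converges to a fixed point of $T_\mu$. So every stable policy has a cost $x(\mu)\ge x^*$.

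Let $\mu^k$ be stable and put $x=x(\mu^k)$. Then $T_{\mu^{k+1}}(x)=T(x)\le x$. If $(\nu,D)$ were a tie for $\mu^{k+1}$ at $x$, we would have $T(x)=x$ on $D$. The two policies would then agree on $D$, giving a tie for $\mu^k$. Lemma 4.1 excludes this, so $\mu^{k+1}$ is stable. The sequence $T^t_{\mu^{k+1}}(x)$, $t\ge1$, decreases from $T(x)$ to $x(\mu^{k+1})$, which proves (4.1). **Q.E.D.**

An *$\epsilon$-perturbation* of the game adds to each $c_i$ a continuous function of absolute value at most $\epsilon$. The perturbed game may violate part 3 of Assumption R. By a *saddle solution* of such a game we mean a common fixed point of its operators $T$ and $\tilde T$.

Statement 2 below shows that EQ can be verified from bounds, without solving Bellman's equation.

PROPOSITION 4.3. *The following are equivalent.*

1. *Condition EQ holds.*
2. *There are vectors $y^\pm$ with $T(y^-)\gg y^-$ and $T(y^+)\ll y^+$ such that $(\mu,\nu)$ terminates whenever $T_\mu(y^-)\le y^+$ and $\tilde T_\nu(y^+)\ge y^-$.*
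3. *Bellman's equation has a solution, and for some $\epsilon>0$ every $\epsilon$-perturbation has at most one saddle solution.*

*In this case Condition U holds, $T$ is a weighted sup-norm contraction near $x^*$, and value and policy iteration converge geometrically. Moreover, for small $\epsilon$, every $\epsilon$-perturbation that satisfies Assumption R satisfies EQ.*

*Proof.* Assume EQ, with solution $x^*$. Lemma A.4 gives $w\gg0$ and $\gamma<1$ with $P(\mu,\nu)w\ll\gamma w$ on $M(x^*)\times N(x^*)$. By continuity and Lemma 2.1, there is $\eta>0$ such that
$$P(\mu,\nu)w\le\gamma w,\qquad\forall\,\mu\in M_\eta(x^*),\ \nu\in N_\eta(x^*).\tag{4.2}$$
Then (2.3) yields
$$\|T(y)-T(x)\|_w\le\gamma\|y-x\|_w\quad\text{if }\ \|x-x^*\|,\ \|y-x^*\|\le\eta/2.\tag{4.3}$$

Put $y^\pm=x^*\pm rw$, where $r\|w\|=\eta/4$. By (4.3), $T(y^-)\gg y^-$ and $T(y^+)\ll y^+$. By Lemma A.1, every orbit of $T$ enters the order interval $[y^-,y^+]$. From then on its distance to $x^*$ in $\|\cdot\|_w$ shrinks by the factor $\gamma$ at each step. This proves Condition U and the rate for value iteration. Proposition 4.2 transfers the rate to policy iteration.

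*1 implies 2.* If $T_\mu(y^-)\le y^+$, then $T_\mu(x^*)\le x^*+(\eta/2)\mathbf 1$, so $\mu\in M_\eta(x^*)$. The same argument applies to $\nu$, and (4.2) gives termination.

*2 implies 1.* By Lemmas A.3 and A.1, there is a solution $x\in[y^-,y^+]$. A saddle pair at $x$ satisfies $T_\mu(y^-)\le x\le y^+$ and $\tilde T_\nu(y^+)\ge x\ge y^-$, so it terminates.

*1 implies 3.* With $y^\pm=x^*\pm rw$ as above, choose $0<\epsilon\le\eta/4$ such that
$$T(y^-)-\epsilon\mathbf 1\gg y^-,\qquad T(y^+)+\epsilon\mathbf 1\ll y^+.$$
The operators of an $\epsilon$-perturbation differ from the original ones by at most $\epsilon$. By Lemmas A.3 and A.1, its operator $\hat T$ has a fixed point, and all its fixed points lie in $[y^-,y^+]$.

Let $(\mu,\nu)$ be a saddle pair of the perturbed game at a saddle solution $\hat x$. Then
$$T_\mu(x^*)\le\hat x+(\epsilon+\eta/4)\mathbf 1\le x^*+\eta\mathbf 1,$$
and similarly $\nu\in N_\eta(x^*)$. By (2.3) and (4.2), any two saddle solutions satisfy $\|\hat x-\hat x'\|_w\le\gamma\|\hat x-\hat x'\|_w$, so they coincide. Since (4.2) also shows that $(\mu,\nu)$ terminates, the last assertion of the proposition follows.

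*3 implies 1.* Suppose that $x$ is a solution with a prolonging saddle pair $(\mu,\nu)$, and let $D$ be closed under this pair. Given $\epsilon>0$, add the surcharge $\epsilon q_i(u)$ to $c_i(u,v)$ for each $i\in D$, where
$$q_i(u)=1-\sum_{j\in D}p_{ij}(u,\nu(i)).$$
Call the new costs $\hat c_i$. Since $q_i\ge0$ and $q_i(\mu(i))=0$, the vector $x$ remains a saddle solution.

Let $B$ be the set of $z$ with $x\le z\le x+\epsilon\mathbf 1$ and $z_i=x_i+\epsilon$ for $i\in D$. For $z\in B$, $i\in D$, and all $u$ and $v$,
$$\hat c_i(\mu(i),v)+\sum_jp_{ij}(\mu(i),v)z_j\le x_i+\epsilon=z_i,$$
$$\hat c_i(u,\nu(i))+\sum_jp_{ij}(u,\nu(i))z_j\ge x_i+\epsilon q_i(u)+\epsilon(1-q_i(u))=z_i .$$
Thus both perturbed operators leave the coordinates of $z$ in $D$ unchanged. In the other coordinates both agree with $T$, and $x\le T(z)\le x+\epsilon\mathbf 1$. They therefore coincide on $B$ and map $B$ into itself. Iteration from the least element of $B$ increases to a saddle solution in $B$. It differs from $x$, so statement 3 fails. **Q.E.D.**

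In a Shapley game the surcharge is linear in $u$. The equivalence therefore remains true if only perturbations within the class of Shapley games are allowed.

We turn to exact optimality.

LEMMA 4.4. *Let Condition U hold, and fix $z\gg x^*$. For $\mu\in M$ the following are equivalent.*

1. *$\mu$ guarantees $x^*$.*
2. *$x(\mu,\nu;z)\le x^*$ for all $\nu\in N$.*
3. *$\mu\in M(x^*)$, and $\mu$ terminates against each best reply at $x^*$.*

*The mirror statement holds for the maximizer, with $z\ll x^*$.*

*Proof.* By (2.1), statement 1 implies statement 2. Assume statement 2, and let $\nu$ be a best reply at $x^*$. Since $T_{\mu\nu}(x^*)=T_\mu(x^*)\ge x^*$, the sequence $T^t_{\mu\nu}(x^*)$ is nondecreasing. Hence, for every $t\ge1$,
$$h^t(\mu,\nu;z)\ge T_\mu(x^*)+P(\mu,\nu)^t(z-x^*).$$
The last term is nonnegative, and on a closed set it is at least $\min_i(z_i-x_i^*)>0$. So $T_\mu(x^*)=x^*$ and there is no closed set. This is statement 3.

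Assume statement 3. A tie $(\nu,D)$ at $x^*$ would become a prolonging best reply after changing $\nu$ outside $D$. So there is no tie, and Lemma 4.1 gives statement 1.

The displayed bound holds for every $t$, so the argument applies equally to the maximizer. **Q.E.D.**

PROPOSITION 4.5. *Condition BR holds if and only if, for every termination fee, Bellman's equation has a unique solution and every saddle pair at that solution is an equilibrium whose cost is that solution. In this case value and policy iteration converge geometrically.*

*Proof.* Under BR, Lemma 3.1 and Proposition 4.3 give Condition U and the rates. By Lemma 4.4, both members of a saddle pair $(\mu,\nu)$ guarantee $x^*$. Hence
$$x(\mu,\pi_N;z)\le x^*=x(\mu,\nu;z)\le x(\pi_M,\nu;z)$$
for all $\pi_M$, $\pi_N$, and $z$. By (2.2), this is the equilibrium property for every fee.

Conversely, fee $0$ gives Condition U. Taking $K$ with $-K\mathbf 1\gg x^*$ shows that each $\mu\in M(x^*)$ satisfies statement 2 of Lemma 4.4. Taking $K$ with $-K\mathbf 1\ll x^*$ gives the mirror statement for each $\nu\in N(x^*)$. The lemma now yields BR. **Q.E.D.**

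**4.3. A Superlinear Policy Iteration.** Pollatschek and Avi-Itzhak [11] proposed evaluating both players' policies together. Their method can cycle [15]. For discounted games, Badger, Huang, and Petrik [3] restore convergence, at a linear rate, by testing the residual $\rho(x)=\|T(x)-x\|$. We borrow that safeguard.

Given $x^k$, choose any saddle pair $(\mu,\nu)$ at $x^k$. If it terminates, and its cost
$$\hat x=(I-P(\mu,\nu))^{-1}c(\mu,\nu)$$
satisfies $\rho(\hat x)\le\rho(x^k)/2$, accept $x^{k+1}=\hat x$. Otherwise set $x^{k+1}=T(x^k)$.

Our local analysis follows the pattern of semismooth Newton methods [12], with (2.3) supplying the expansion. It needs neither differentiability nor uniqueness of saddle pairs.

PROPOSITION 4.6. *Under Condition EQ, $x^k\to x^*$ from every $x^0$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. In a Shapley game, $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* By nonexpansiveness, $\rho(x^k)$ is nonincreasing. If infinitely many steps are accepted, then $\rho(x^k)\to0$. By part 2 of Lemma A.1, $x^k$ then eventually lies between any two vectors $y^\pm$ provided by Lemma A.2, so $x^k\to x^*$. Otherwise the method is eventually value iteration, and again $x^k\to x^*$.

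Let $x=x^*+e$ with $\|e\|\le\eta/2$, where $\eta$ is as in (4.2). Let $(\mu,\nu)$ be a saddle pair at $x$, and write $P=P(\mu,\nu)$. By (4.2), the pair terminates and $\|(I-P)^{-1}\|_w\le1/(1-\gamma)$. Also,
$$(I-P)(\hat x-x^*)=T(x)-x^*-Pe.$$
Let $(\mu^*,\nu^*)$ be a saddle pair at $x^*$ nearest to $(\mu,\nu)$. By (2.3), $T(x)-x^*$ lies between $P(\mu,\nu^*)e$ and $P(\mu^*,\nu)e$. Therefore
$$\|\hat x-x^*\|_w\le\frac{\theta\,\|e\|_w}{1-\gamma},\qquad\theta=\max\{\|P(\mu,\nu^*)-P\|_w,\ \|P(\mu^*,\nu)-P\|_w\}.$$
By part 2 of Lemma 2.1 and uniform continuity, $\theta\to0$ as $e\to0$, uniformly in the choice of $(\mu,\nu)$.

We have $\rho(\hat x)\le2\|\hat x-x^*\|$, while (4.3) gives $\|T(x)-x\|_w\ge(1-\gamma)\|e\|_w$. So all steps are eventually accepted, and convergence is superlinear.

In a Shapley game, $M(x^*)$ and $N(x^*)$ are defined by finitely many linear constraints, which $\mu$ and $\nu$ violate by at most $2\|e\|$. By Hoffman's theorem [8], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. As $P$ is Lipschitz, $\theta=O(\|e\|)$. **Q.E.D.**

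**4.4. Games with No Assumption on Termination.** Take any game, and let $\Gamma(s)$ be the game in which a *toll* $s\in R$ is added to every nonterminal stage cost. Its Bellman operator is $T+s\mathbf 1$. The saddle pairs at a given vector do not depend on $s$. Let $J$ be the set of tolls for which Bellman's equation has a solution.

PROPOSITION 4.7. *Under Assumption R alone, the following are true.*

1. *$J$ is an interval, possibly empty, and for $s\notin J$ every value iteration sequence is unbounded. If the minimizer has a proper policy, $J$ contains all large $s$. If both players have one, $J=R$.*
2. *There is a closed set $Z$ of Lebesgue measure zero such that $\Gamma(s)$ satisfies Condition EQ for every $s\in J\setminus Z$. For a Shapley game, $Z$ is finite.*
3. *For almost every $s\in J$, all saddle pairs at the solution $\bar x(s)$ have the same vector of expected times to termination, namely $d\bar x/ds$.*

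*In particular, the conclusions of Propositions 4.2, 4.3, and 4.6 hold for $s\in J\setminus Z$. If the game is turn-based, so do those of Proposition 4.5.*

*Proof.* For each $s\in J$ choose a solution $\bar x(s)$. For $r\in J$ and any $s$,
$$T(\bar x(r))+s\mathbf 1=\bar x(r)-(r-s)\mathbf 1.\tag{4.4}$$
Lemma A.3 now shows that $J$ is an interval, and it also gives the claim for $s\notin J$. A proper policy of the minimizer is stable in every $\Gamma(s)$, so it provides $y$ with $T(y)+s\mathbf 1\le y$. A vector satisfying the reverse inequality is $0$, when $s\ge\|T(0)\|$. If the maximizer has a proper policy, such a vector exists for every $s$. Lemma A.3 completes the proof of part 1.

By (4.4) and Lemma A.1, $\bar x$ is nondecreasing. By Lebesgue's theorem, it has a finite derivative $d(s)$ on a set $J'$ of interior points that has full measure in $J$. Let $A$ be the set of $s\in J'$ for which some saddle pair $(\mu_s,\nu_s)$ at $\bar x(s)$ violates
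$$d(s)=\mathbf 1+P(\mu_s,\nu_s)\,d(s).\tag{4.5}$$

We claim that $A$ is countable. Choose one violating pair for each $s\in A$. The triples $(s,\mu_s,\nu_s)$ lie in the separable metric space $R\times M\times N$. If $A$ were uncountable, one of these triples, say $(s,\mu,\nu)$, would be the limit of others $(s_k,\mu_k,\nu_k)$ with $s_k\ne s$. Put
$$d_k=\frac{\bar x(s_k)-\bar x(s)}{s_k-s}.$$
Apply (2.3) to $\bar x(s)$ and $\bar x(s_k)$, and divide by $s_k-s$. This shows that $d_k-\mathbf 1$ lies componentwise between
$$P(\mu_k,\nu)\,d_k\qquad\text{and}\qquad P(\mu,\nu_k)\,d_k .$$
Both vectors converge to $P(\mu,\nu)d(s)$. So $(\mu,\nu)$ satisfies (4.5), a contradiction. This proves the claim.

For $s\in J'\setminus A$, every saddle pair at $\bar x(s)$ satisfies (4.5). If such a pair were prolonging, multiplying (4.5) by an invariant probability would give $0=1$. Hence EQ holds, and $d(s)=(I-P(\mu_s,\nu_s))^{-1}\mathbf 1$. This proves part 3.

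Let $E$ be the set of tolls at which EQ holds. We have shown that $E$ has full measure in the interval $J$. By the last assertion of Proposition 4.3, $E$ is open. Thus $Z=\overline J\setminus E$ is closed and null.

In a Shapley game, a pair is prolonging exactly when $\det(I-P(\mu,\nu))=0$. Hence $J$ and $E$ are described by first-order formulas over the reals. By the Tarski–Seidenberg theorem, $Z$ is a finite union of points and intervals. Being null, it is finite. The statement about turn-based games follows from Lemma 3.1. **Q.E.D.**

If we ask only for uniqueness, a value, and convergence of value iteration, the exceptional set is countable. Compactness, continuity, and finiteness of $S$ can then be dropped.

PROPOSITION 4.8. *Let $S$ be countable and let the control sets be arbitrary nonempty sets. Assume that the costs are bounded and that $T=\tilde T$ on bounded vectors. Let $J$ be the set of tolls for which Bellman's equation has a bounded solution. For all but countably many $s\in J$, the following are true.*

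1. *The bounded solution is unique, and value iteration converges to it componentwise from every bounded vector.*
2. *It is the value of $\Gamma(s)$. For each initial state and each $\epsilon>0$, both players have stationary ε-optimal policies.*

*The same holds for finite $S$ under Assumption R.*

*Proof.* Inequalities (2.1) and Lemma A.1 hold for bounded vectors, with the same proofs. As before, any selection $\bar x$ of solutions is nondecreasing on $J$. Discard the points of $J$ that are not limits of $J$ from both sides, and those at which some coordinate of $\bar x$ is discontinuous. Only countably many points are discarded.

Let $s$ be a remaining point, and take $a<s<b$ in $J$. By (4.4) and Lemma A.1, every orbit of $T+s\mathbf 1$ eventually lies in $[\bar x(a),\bar x(b)]$. Letting $a,b\to s$ proves convergence to $\bar x(s)$, and hence uniqueness.

Choose $\mu$ with $T_\mu(\bar x(b))\le T(\bar x(b))+\frac12(b-s)\mathbf 1$. By (4.4) and Lemma A.1, $\mu$ guarantees $\bar x(b)$ in $\Gamma(s)$. Likewise some $\nu$ guarantees $\bar x(a)$. Letting $a,b\to s$ proves part 2. **Q.E.D.**

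**5. Three Examples.** Each example has one nonterminal state. The first two are Shapley games in which the minimizer chooses a row. A matrix entry $a$ means "pay $a$ and stop," and an entry $a+x$ means "pay $a$ and continue."

**5.1. A Free Loop that Neither Player Uses.** Consider
$$\begin{bmatrix}0&-1\\1&x\end{bmatrix}.$$
Here $T(x)=0$ for all $x$. The only saddle pair at $x^*=0$ consists of the first row and the first column, and both are proper. So BR holds. The second row and second column form a loop of zero cost, so Assumptions SSP and Y fail.

**5.2. An Interval of Tolls with No Optimal Stationary Policy.** The next game is in the style of the Bad Match of Thuijsman and Vrieze [14]. Add a toll $s$, with $|s|<1/2$, to
$$\begin{bmatrix}1+x&-2\\-1+x&0\\1&1\end{bmatrix}.$$
The third row is a proper policy. At $x^*=2s-1$ the matrix, toll included, is
$$\begin{bmatrix}3s&s-2\\3s-2&s\\1+s&1+s\end{bmatrix}.$$
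Its value is $x^*$, and its only saddle pair is
$$\mu^*=\left(\tfrac{1-s}2,\tfrac{1+s}2,0\right),\qquad\nu^*=\left(\tfrac12,\tfrac12\right).$$
This pair stops with probability $1/2$ at each stage, so EQ holds.

The first column is a prolonging best reply to $\mu^*$, with stage cost zero. Thus BR, SSP, and Y fail for all these tolls. Since $x^*<0$, Lemma 4.4 applies with $z=0$ and shows that the minimizer has no optimal stationary policy. Hence ε-optimality cannot be improved to optimality in Proposition 4.7.

**5.3. An Arbitrary Exceptional Set.** The last construction lets each player make the other indifferent, a device also used by Vigeral [16].

PROPOSITION 5.1. *For every compact null set $Z\subset R$, there is a game with continuous data that satisfies Assumption R and has the following properties. Both players have proper policies, Condition U holds for every toll, and Condition EQ fails exactly for $s\in Z$. For $s\in Z$, value iteration does not in general converge geometrically.*

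*Proof.* We may assume $Z$ is nonempty. Choose $r_k>0$ so that the $r_k$-neighborhood of $Z$ has measure at most $2^{-k}$, and set
$$g(s)=1+\sum_{k\ge1}\max\{0,\ 1-\operatorname{dist}(s,Z)/r_k\},\qquad\psi(s)=\int_0^sg .$$
The function $g$ is locally integrable and is continuous as a map into $[1,\infty]$. It is infinite exactly on $Z$, and it equals $1$ outside a bounded set. Hence $\phi=\psi^{-1}$ is strictly increasing and continuously differentiable, with $\phi'=1/(g\circ\phi)$.

Put $f(x)=x-\phi(x)$. Then $0\le f'\le1$, with $f'=1$ exactly on $\psi(Z)$, and $f'=0$ outside some interval $[-L,L]$.

Give each player the control set $[-L,L]$ together with an isolated control "quit." If the minimizer quits, the game stops at cost $f(L)$. If only the maximizer quits, it stops at cost $f(-L)$. Otherwise the continuation probability and the cost are
$$p(u,v)=\int_0^1f'(u+\tau(v-u))\,d\tau,\qquad c(u,v)=f(u)-p(u,v)u.$$
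These satisfy
$$c(u,v)+p(u,v)x=f(u)+p(u,v)(x-u)=f(v)+p(u,v)(x-v).$$
It follows that a saddle pair at $x$ is $(x,x)$ if $|x|\le L$, is $(\text{quit},L)$ if $x>L$, and is $(-L,\text{quit})$ if $x<-L$. In each case $T(x)=\tilde T(x)=f(x)$. Thus $\Gamma(s)$ has the unique solution $\psi(s)$.

Since $\phi$ is strictly increasing, the prolonging pairs are the pairs $(u,u)$ with $u\in\psi(Z)$. For such a pair, $c+px=x-\phi(u)$, which equals $f(x)$ only when $x=u$. So a prolonging saddle pair at $\psi(s)$ exists exactly when $s\in Z$.

For $s\in Z$ we have $f'(\psi(s))=1$. Starting near $\psi(s)$ but not at it, value iteration therefore has nonzero errors whose successive ratios tend to $1$. **Q.E.D.**

**Appendix A. Lemmas on Monotone Maps.** The facts below are not new. The arguments for Lemmas A.2 and A.3 adapt those of [6], and Lemma A.4 is a version of [10, Lemma 4.1]. Throughout, $F$ is subtopical. So is $x\mapsto-F(-x)$, and each statement therefore has a mirror image with the inequalities reversed.

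LEMMA A.1 (Comparison). *Suppose $F(y)\le y-\delta\mathbf 1$, where $\delta>0$.*

1. *$F^t(z)\le y$ whenever $t\delta\ge\|z-y\|$.*
2. *If $x\le F(x)+\delta'\mathbf 1$ for some $\delta'<\delta$, then $x\le y$.*

*Proof.* If $z\le y+r\mathbf 1$ with $r\ge0$, then $F(z)\le y+\max\{r-\delta,0\}\mathbf 1$. Induction gives part 1. Applying part 1 to $G=F+\delta'\mathbf 1$ gives $x\le G^t(x)\le y$ for large $t$. **Q.E.D.**

LEMMA A.2 (Strict bounds). *Suppose $F$ has exactly one fixed point $x^*$. For every $\epsilon>0$ there are vectors $y^-\le x^*\le y^+$, within $\epsilon$ of $x^*$, with $F(y^-)\gg y^-$ and $F(y^+)\ll y^+$. Moreover, $F^t(z)\to x^*$ for all $z$.*

*Proof.* Let $z=x^*+\epsilon\mathbf 1$. The sequence $F^t(z)$ decreases and is bounded below by $x^*$, so it converges to the fixed point. Choose $m$ with $F^m(z)\le z-(\epsilon/2)\mathbf 1$, and let $G=F+(\epsilon/2m)\mathbf 1$. Then $G^m(z)\le z$. Put
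$$y^+=\min\{z,G(z),\dots,G^{m-1}(z)\}.$$
We have $x^*\le y^+\le z$, and monotonicity gives
$$G(y^+)\le\min\{G(z),\dots,G^m(z)\}\le y^+.$$
Hence $F(y^+)\ll y^+$. The mirror argument gives $y^-$. Convergence follows from Lemma A.1, since $\epsilon$ is arbitrary. **Q.E.D.**

LEMMA A.3 (Existence). *If some orbit of $F$ is bounded, then $F$ has a fixed point. This is so, in particular, if $F(y)\le y$ and $F(y')\ge y'$ for some $y$ and $y'$.*

*Proof.* If one orbit is bounded, all are, by nonexpansiveness. Let $x=\liminf_tF^t(0)$. Letting $t\to\infty$ in
$$F\Big(\inf_{k\ge t}F^k(0)\Big)\le\inf_{k>t}F^k(0)$$
gives $F(x)\le x$. The orbit of $x$ is decreasing and bounded, so it converges to a fixed point. For the last claim, note that $y'-\|y-y'\|\mathbf 1\le F^t(y)\le y$. **Q.E.D.**

LEMMA A.4 (Weights). *Let $M'\subset M$ and $N'\subset N$ be products over the states of nonempty compact sets, and suppose every pair in $M'\times N'$ terminates. Then there are $w\gg0$ and $\gamma<1$ such that $P(\mu,\nu)w\ll\gamma w$ for all these pairs.*

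*Proof.* Let $F(x)=\max_{M'\times N'}P(\mu,\nu)x$. By the product structure, a single pair attains the maximum in all coordinates. A fixed point of $F$ thus satisfies $x=P(\mu,\nu)x$ for a terminating pair, so it is $0$. Lemma A.2 gives $w\ge0$ with $0\le F(w)\ll w$. Any $\gamma<1$ sufficiently close to $1$ will do. **Q.E.D.**
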